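# Global Convergence and Factions in a Wasserstein Gradient Flow Model of Two-Party Competition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether competing parties settle on stable ideologies is a basic question for any dynamic model of politics. We answer it for the Wasserstein gradient flow of Lanzetti, Hajar, and Dörfler, in which two parties are probability distributions on the real line and both the electorate and the satisficing function are Gaussian. Their convergence theorem requires the initial distributions to be supported near an equilibrium. We prove that, for all parameters and all initial distributions with finite second moment, the flow converges in the Wasserstein distance to a single equilibrium with finitely many atoms. The limit consists of two delta distributions for every initial condition if and only if the ratio of voter tolerance to the electorate's standard deviation is at least $\sigma_h\approx0.513$. The polarized equilibria, when they exist, are locally asymptotically stable if and only if this ratio exceeds $\sigma_s\approx0.286$. At the parameters fitted to the US Congress, an open set of initial conditions leads to permanent factions.

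## I. Introduction

The two major American parties have moved apart while most voters have remained moderate. Yang, Abrams, Kernell, and Motter [2] explain this by *satisficing*: voters accept any party that is close enough to them. Lanzetti, Hajar, and Dörfler [1] replace each party by the distribution of its candidates. They show that parties whose candidates all start near a stable equilibrium become homogeneous. Real parties, however, can be broad and can overlap. Do such parties settle down at all, and if so, must their internal differences disappear?

In this paper, we show that in the model of [1] they always settle down, and we determine exactly for which parameters they must become homogeneous.

### A. Related Literature

The closest result is [1, Theorem 4], recalled below. It is local and assumes that a solution exists. The same paper does not classify the equilibria, and it leaves asymptotic stability in the Wasserstein distance open. Recently, Liu and Lin [3] added diffusion, further parties, and electoral rules. They give a linear stability criterion for the centrist state and study the nonlinear outcome numerically.

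Mathematically, the model is a two-species nonlocal interaction equation, a class for which well-posedness is standard [4]. For one species on the line, Fellner and Raoul [5] showed that analytic confining potentials force equilibria to be finite sums of delta distributions, and gave conditions for their local stability. We reuse their observation on analyticity. For non-convex energies, the general theory yields convergence along subsequences, or convergence to the *set* of equilibria [6], [7], [8]; see [9] for a recent case study. This does not give convergence of trajectories here, because the equilibria need not be isolated.

To close this gap we use Ax's transcendence theorem [10]. The idea of applying it to exclude curves of critical points is due to Wang, for homoscedastic Gaussian mixtures; see the account and extension by Okuno [11], as well as Améndola and Rodriguez [12]. These results concern mixtures with positive coefficients. Our potential has coefficients of both signs, and for such sums finiteness can fail: $e^{-|x|^2}-2e^{-2|x|^2}$ has a circle of critical points in $\mathbb R^2$. We therefore need a criterion for signed sums and an inequality specific to the model.

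### B. Contributions

For the two-party Gaussian model on the line, we make three contributions. First, we prove that every solution converges to a single equilibrium, with no smallness, genericity, or non-degeneracy assumption. Second, we settle the stability question of [1] with a necessary and sufficient condition. Third, we find the exact range of parameters in which parties always become homogeneous, and we exhibit initial conditions that produce factions outside this range.

### C. Organization

Section II recalls the model. Section III states our results, and Section IV applies them to the parameters used in [1]. Section V concludes. The appendix contains the proofs and an extension to unequal tolerances.

## II. The Distributional Satisficing Model

We recall the dynamics in Section II-A and the known convergence result in Section II-B.

### A. The Model from [1]

Voters are distributed according to a zero-mean Gaussian $\rho$ with standard deviation $\sigma_0>0$. A voter at $x$ is satisfied with the position $y_i$ with probability $s_i=\exp(-(x-y_i)^2/(2\sigma^2))$, where $\sigma>0$ is the tolerance. A voter satisfied with both parties picks one at random. The expected vote of party 1 is therefore

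$$\tilde V_1(y_1,y_2)=\int_{\mathbb R}\Big(s_1-\tfrac12s_1s_2\Big)\,\mathrm d\rho(x),\tag{1}$$

and $\tilde V_2(y_1,y_2)=\tilde V_1(y_2,y_1)$.

Party $i$ is an element $\mu_i$ of $\mathcal P_2(\mathbb R)$, the space of probability distributions with finite second moment. It ascends the Wasserstein gradient of its expected vote. With $k>0$ and $\{i,j\}=\{1,2\}$, the dynamics are

$$\partial_t\mu_i+k\,\partial_{y_i}\Big(\mu_i\int_{\mathbb R}\partial_{y_i}\tilde V_i(y_1,y_2)\,\mathrm d\mu_j(y_j)\Big)=0,\qquad\mu_i(0)=\mu_{i,0}.\tag{2}$$

We write $W$ for the 2-Wasserstein distance. For pairs, we set $W(\mu,\nu)^2=W(\mu_1,\nu_1)^2+W(\mu_2,\nu_2)^2$. A *solution* is a $W$-continuous curve that satisfies (2) in the sense of distributions. An *equilibrium* is a pair at which the velocity of each party vanishes on its support. We call a pair *homogeneous* if it consists of two delta distributions.

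### B. Local Convergence

Let $\sigma_c\approx0.807$ be the positive root of $4s^4(s^2+2)=(s^2+1)^3$. We call $(\delta_0,\delta_0)$ the *consensus*. For $\sigma/\sigma_0<\sigma_c$, the *polarized equilibria* are $(\delta_{y^*},\delta_{-y^*})$ and $(\delta_{-y^*},\delta_{y^*})$, where

$$y^*=\sigma\sqrt{\frac{\sigma^2+\sigma_0^2}{\sigma^2+2\sigma_0^2}\,\ln\frac{(\sigma^2+\sigma_0^2)^3}{4\sigma^4(\sigma^2+2\sigma_0^2)}}.\tag{3}$$

**Proposition 1** (From [1, Theorem 4]). *Suppose that (2) has a locally absolutely continuous solution. Let $(\delta_a,\delta_b)$ be a polarized equilibrium if $\sigma/\sigma_0<\sigma_c$, and the consensus otherwise. There is $\varepsilon>0$ such that the solution converges to $(\delta_a,\delta_b)$ whenever $\mu_{1,0}$ and $\mu_{2,0}$ are supported within distance $\varepsilon$ of $a$ and $b$, respectively.*

Our proofs do not use this result.

## III. Global Behavior

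We study equilibria in Section III-A and trajectories in Section III-B, and comment on the results in Section III-C. Throughout, $\sigma,\sigma_0,k>0$ are arbitrary unless stated otherwise, and

$$r:=\frac{\sigma_0^2}{\sigma^2+\sigma_0^2}\in(0,1),\qquad c:=\frac1{2\sqrt{1+r}}<\frac12.\tag{4}$$

### A. Well-Posedness and Equilibria

The existence hypothesis of [1] always holds.

**Lemma 2** (Well-posedness). *For all $\mu_{1,0},\mu_{2,0}\in\mathcal P_2(\mathbb R)$, the system (2) has a unique solution on $[0,\infty)$. It is Lipschitz in time and depends continuously on the initial condition.*

Let $\sigma_h\approx0.513$ be the unique positive root of $4s^4(s^2+2)^3=(s^2+1)^5$.

**Lemma 3** (Equilibria).

1. *At any equilibrium, each party is supported on at most $N$ points, where $N$ depends only on $\sigma/\sigma_0$.*
2. *The homogeneous equilibria are the consensus and, if $\sigma/\sigma_0<\sigma_c$, the two polarized equilibria.*
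3. *If $\sigma/\sigma_0\ge\sigma_h$, every equilibrium is homogeneous.*

The second item is the classification for point parties stated in [1] on the basis of [2]; we include a short proof. For small tolerances, there are infinitely many equilibria (see Theorem 6). The central step of our analysis shows that only finitely many of them share the same weights.

**Proposition 4** (Finiteness). *Fix probability vectors $(p_1,\dots,p_{n_1})$ and $(p'_1,\dots,p'_{n_2})$ with positive entries. Only finitely many equilibria have the form $\big(\sum_ip_i\delta_{y_i},\sum_jp'_j\delta_{z_j}\big)$.*

### B. Theoretic Analysis

We can now state the main result.

**Theorem 5** (Global convergence). *For all $\sigma,\sigma_0,k>0$ and all $\mu_{1,0},\mu_{2,0}\in\mathcal P_2(\mathbb R)$, there is an equilibrium $\mu^\infty$ such that the solution of (2) satisfies*

$$\lim_{t\to\infty}W(\mu(t),\mu^\infty)=0.$$

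*Each $\mu_i^\infty$ is supported on at most $N$ points, with $N$ as in Lemma 3.*

Thus every party condenses into finitely many groups whose sizes and positions converge. Convergence in $W$ is equivalent to the weak convergence in $\mathcal P_2(\mathbb R)$ used in [1].

Stability is governed by a further threshold. We show in the appendix that exactly one value of $\sigma/\sigma_0$ in $(0,\sigma_c)$ satisfies

$$\max_{w\ge0}\left(\frac{r^2}{1-r^2}\,\frac{cw}{e^{w^2/2}-c}-w\right)=\frac1{1+r}\sqrt{2\ln\frac c{1-r}}.\tag{5}$$

We denote it by $\sigma_s$. It is smaller than $\sigma_h$, and numerically $\sigma_s\approx0.286$.

**Theorem 6** (Stability). *The following hold with respect to $W$.*

1. *If $\sigma/\sigma_0\ge\sigma_c$, the consensus is globally asymptotically stable.*
2. *If $\sigma_s<\sigma/\sigma_0<\sigma_c$, the polarized equilibria are locally asymptotically stable.*
3. *If $\sigma/\sigma_0\le\sigma_s$, the polarized equilibria are Lyapunov stable but not asymptotically stable. Each is a limit of non-homogeneous equilibria.*

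This answers the question raised in the remark after [1, Theorem 4]. In the third case, an arbitrarily small group of candidates can remain forever on the far side of the opposing party.

The next two theorems describe the limit in Theorem 5.

**Theorem 7** (Polarization). *Let $\sigma/\sigma_0<\sigma_c$.*

1. *If $\sigma/\sigma_0\ge\sigma_h$, every solution converges to the consensus or to a polarized equilibrium. The latter occurs for an open and dense set of initial conditions.*
2. *If $\mu_{1,0}$ is supported in $[0,\infty)$, $\mu_{2,0}$ is supported in $(-\infty,0]$, and they are not both $\delta_0$, the solution converges to $(\delta_{y^*},\delta_{-y^*})$. The mirrored statement also holds.*

**Theorem 8** (Factions). *In each of the following cases, at least one party converges to a distribution with two or more atoms.*

1. *$\sigma/\sigma_0<\sigma_h$, the initial pair is not homogeneous, and $\mu_{1,0},\mu_{2,0}$ are either equal or both symmetric about $0$.*
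2. *$\sigma/\sigma_0\le0.42$, and the initial pair belongs to a non-empty open set $\mathcal U\subset\mathcal P_2(\mathbb R)^2$, constructed in the proof.*
3. *$\sigma/\sigma_0<\sigma_s$, and the support of one initial distribution is unbounded in both directions (for instance, it is Gaussian).*

In particular, all solutions have a homogeneous limit if and only if $\sigma/\sigma_0\ge\sigma_h$.

### C. Discussion

We add three comments. First, Theorems 6(1) and 7(2) contain Proposition 1. One may take any $\varepsilon$ for the consensus, including at $\sigma/\sigma_0=\sigma_c$, and any $\varepsilon<y^*$ for the polarized equilibria. Second, the weights of the limit are selected by the dynamics. This is why the proof of Theorem 5 needs Proposition 4 for all weights, and not only for generic ones. Third, we prove no rate of convergence, and below $\sigma_h$ we do not identify the limit for every initial condition. The constant $0.42$ is sufficient but is not claimed to be sharp.

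## IV. Results for the Calibrated Model

### A. Nominal Parameters

The simulation in [1] uses $\sigma=0.6$ and $\sigma_0=0.93$, so $\sigma/\sigma_0\approx0.645$ lies between $\sigma_h$ and $\sigma_c$. Hence every solution has a homogeneous limit. The simulated parties start on opposite half-lines, so Theorem 7(2) shows that, under (2), their distance tends to $2y^*\approx0.668$. This agrees with the value $0.67$ reported in [1].

### B. Fitted Parameters

The fit to the US Congress in [1] gives $\sigma=0.389$, so $\sigma/\sigma_0\approx0.418$. This exceeds $\sigma_s$, so polarization is locally asymptotically stable. However, Theorem 8(2) also applies. For an open set of initial conditions, one party remains near the center, up to a small share of its candidates, while the other keeps a left wing and a right wing. Homogeneity is therefore not an inevitable outcome of the calibrated model.

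## V. Conclusion

We proved that every solution of the two-party model of [1] converges to a finitely supported equilibrium. We also found the sharp thresholds for homogeneity and for asymptotic stability of polarization. Convergence rates, non-Gaussian electorates, and three or more parties are natural next questions.

## Appendix

### A. Proofs

**Normalization.** We measure positions in units of $\sqrt{\sigma^2+\sigma_0^2}$, write $(y,z)$ for $(y_1,y_2)$, and keep the symbol $y^*$ for the rescaled value of (3). Gaussian integration in (1) gives $\tilde V_1=\sqrt{1-r}\,(e^{-y^2/2}-ce^{-q/2})$, where

$$q(y,z):=\frac{y^2-2ryz+z^2}{1-r^2}=y^2+w^2,\qquad w:=\frac{ry-z}{\sqrt{1-r^2}}.$$

Define the symmetric potential (cf. [1]) and the associated velocity by

$$P(y,z):=e^{-y^2/2}+e^{-z^2/2}-ce^{-q(y,z)/2},\qquad v_\nu(y):=\int\partial_yP(y,z)\,\mathrm d\nu(z).\tag{6}$$

After a linear change of time, (2) says that $\mu_1$ moves with velocity $v_1:=v_{\mu_2}$ and $\mu_2$ with velocity $v_2:=v_{\mu_1}$. Set

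$$R:=\frac r{\sqrt{1-r^2}},\qquad\kappa:=\frac c{1-r^2},\qquad\lambda:=(1+r)\kappa=\frac c{1-r}.$$

The function $\lambda^{-2}=4(1+r)(1-r)^2$ decreases from $4$ to $0$ on $(0,1)$. The function $\kappa^{-2}=4(1+r)^3(1-r)^2$ starts at $4$, increases on $(0,1/5)$, and then decreases to $0$. Substituting (4), we obtain

$$\sigma/\sigma_0<\sigma_c\iff\lambda>1,\qquad\sigma/\sigma_0<\sigma_h\iff\kappa>1.$$

Differentiating (6) gives

$$\partial_yP=-ye^{-y^2/2}+\kappa(y-rz)e^{-q/2}=e^{-y^2/2}\big[-y(1-ce^{-w^2/2})+cRwe^{-w^2/2}\big].\tag{7}$$

Since $c<1/2$ and $|w|e^{-w^2/2}<2/3$, every $\nu$ satisfies

$$\operatorname{sign}(y)\,e^{y^2/2}v_\nu(y)\le-R/6\qquad\text{for }|y|\ge R.\tag{8}$$

Every derivative of $P$ is bounded. Hence, for some constant $L$,

$$\|v_\nu-v_{\nu'}\|_{C^1(\mathbb R)}\le L\,W(\nu,\nu').\tag{9}$$

***Proof of Lemma 2.*** Quantile functions embed $\mathcal P_2(\mathbb R)$ isometrically into $L^2(0,1)$. Consider the system

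$$\dot Y_i(t,m)=\int_0^1\partial_yP\big(Y_i(t,m),Y_j(t,m')\big)\,\mathrm dm',\qquad\{i,j\}=\{1,2\},$$

started at the quantile functions of $\mu_{1,0}$ and $\mu_{2,0}$. Its right-hand side is bounded and globally Lipschitz on $L^2(0,1)^2$. It thus has a unique global solution, Lipschitz in time and continuous in the data.

Let $\mu_i(t)$ be the law of $Y_i(t,\cdot)$, and let $T_i(t)$ be the flow of the bounded Lipschitz field $v_i(t,\cdot)$. Then $T_i(t)$ is an increasing homeomorphism of $\mathbb R$, and $Y_i(t)=T_i(t)\circ Y_i(0)$. So $Y_i(t)$ is the quantile function of $\mu_i(t)=T_i(t)_\#\mu_{i,0}$, and $\mu(t)$ solves (2).

Conversely, a solution of a continuity equation with bounded Lipschitz velocity is the pushforward of its initial value by the flow [13, Section 8.1]. The quantile functions of any solution of (2) therefore solve the system above, which gives uniqueness. ∎

We record two consequences. First, the energy $\mathcal E(\mu):=\iint P\,\mathrm d\mu_1\mathrm d\mu_2$ is bounded and continuous, and

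$$\frac{\mathrm d}{\mathrm dt}\mathcal E(\mu(t))=\mathcal D(\mu(t)),\qquad\mathcal D(\mu):=\sum_{i=1}^2\int v_i^2\,\mathrm d\mu_i.\tag{10}$$

Thus $\int_0^\infty\mathcal D\,\mathrm dt<\infty$. The function $\mathcal D$ is continuous and vanishes exactly at equilibria.

Second, (8) gives $|T_i(t)(y)|\le\max\{R,|y|\}$. Uniform integrability of second moments is therefore preserved, uniformly in time. By [13, Proposition 7.1.5], this yields the following compactness property.

**(C)** If $\mu^n$ are solutions whose initial conditions converge and $t_n\ge0$ are arbitrary, then $\mu^n(t_n)$ has a $W$-convergent subsequence.

***Proof of Lemma 3.*** *Item 1.* The functions $e^{-w^2/2}$ and $we^{-w^2/2}$ are bounded on horizontal strips of $\mathbb C$. By (7), $g_\nu(y):=e^{y^2/2}v_\nu(y)$ is therefore entire, and it is bounded on the disc $|y-R|\le4R$ uniformly in $\nu$. By (8), $|g_\nu(R)|\ge R/6$. Jensen's formula bounds the number of zeros in $|y-R|\le2R$ by some $N=N(r)$. By (8), this disc contains all real zeros.

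*Item 2.* Homogeneous equilibria correspond to critical points $(y,z)$ of $P$. By (7), if one coordinate vanishes, so does the other. Otherwise, by symmetry, we may take $y>0$ and $z=-\theta y$ with $|\theta|\ge1$. The critical point equations become

$$e^{(q-y^2)/2}=\kappa(1+r\theta),\qquad e^{(q-z^2)/2}=\kappa(1+r/\theta).$$

If $\theta\le-1$, the first equation fails, because $q\ge y^2$ and $\kappa(1-r)<1$. If $\theta>1$, we divide the two equations and use $\ln x\ge1-1/x$ to get $y^2/2\ge r/(\theta(1+r\theta))$. Then

$$e^{(q-z^2)/2}\ge1+\frac{y^2(1+r\theta)^2}{2(1-r^2)}\ge\frac{1+r/\theta}{1-r^2},$$

which contradicts the second equation, as $c<1$. So $\theta=1$, and both equations read

$$y^2=\frac{2(1-r)}{1+r}\ln\lambda.$$

This has a positive solution exactly when $\lambda>1$, and that solution is (3) in the original units.

*Item 3.* Let $G(y):=\int e^{-w^2/2}\,\mathrm d\nu(z)$ and $U:=e^{-y^2/2}(1-cG)>0$, so that $v_\nu=U'$. We have $G''\ge-R^2G$ and $c(1+R^2)=\kappa$. Hence

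$$(\ln U)''\le-1-\frac{cG''}{1-cG}\le\frac{\kappa G-1}{1-cG}.$$

Moreover, $G\le1$, with equality at no more than one point. If $\kappa\le1$, then $(\ln U)'$ is strictly decreasing, and $v_\nu$ has at most one zero. ∎

For Proposition 4 we use the following theorem.

**Ax's theorem** [10]. *Let $d\ge1$, and let $f_1,\dots,f_d$ be analytic functions on an interval, no non-trivial rational linear combination of which is constant. Then $\mathbb C(f_1,\dots,f_d,e^{f_1},\dots,e^{f_d})$ has transcendence degree at least $d+1$ over $\mathbb C$.*

We also use three standard facts on complex affine varieties [14]:

- Every component of a non-empty fiber of a dominant morphism $X\to Z$ of irreducible varieties has dimension at least $\dim X-\dim Z$.
- Imposing one polynomial equation that holds at a point lowers the local dimension there by at most one.
- An algebraic subset of $\mathbb C^n$ of positive dimension is unbounded.

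**Lemma 9** (Signed Gaussian sums). *Let $F=\sum_\alpha\gamma_\alpha e^{Q_\alpha}$ be a finite sum, where $\gamma_\alpha\in\mathbb R$ and the $Q_\alpha$ are real quadratic forms on $\mathbb R^n$, extended to $\mathbb C^n$ as polynomials. If the real critical points of $F$ have an accumulation point, then there are $x_0\in\mathbb R^n$ and $\xi\in\mathbb C^n\setminus\{0\}$ such that*

$$\sum_\alpha\gamma_\alpha e^{Q_\alpha(x_0)}\,\nabla Q_\alpha(\xi)=0,\qquad\sum_\alpha\gamma_\alpha e^{Q_\alpha(x_0)}\,|Q_\alpha(\xi)|^2=0.\tag{11}$$

***Proof.*** We attach an algebraic variety to a curve of critical points, obtain $\xi$ as a direction at infinity of one of its fibers, and then verify (11).

*Step 1: The variety.* A real analytic set is a locally finite union of analytic submanifolds [15, Section 2]. So there is a non-constant analytic curve $x(t)$ of critical points, defined on an interval.

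Take the additive group generated by the $Q_\alpha$, modulo the subgroup of forms that are constant along $x(t)$. The quotient is finitely generated and torsion-free. Let the forms $S=(S_1,\dots,S_d)$, with $d\ge0$, represent a basis. Then

$$Q_\alpha=n_\alpha\cdot S+C_\alpha,$$

where $n_\alpha\in\mathbb Z^d$ and the quadratic form $C_\alpha$ has a constant value $C_\alpha^0$ along the curve. Put $u_l(t):=e^{S_l(x(t))}$. For $u\in(\mathbb C^*)^d$, define the symmetric matrix

$$M(u):=\sum_\alpha\gamma_\alpha e^{C_\alpha^0}\,u^{n_\alpha}\,\nabla^2Q_\alpha.$$

The equation $\nabla F(x(t))=0$ reads $M(u(t))x(t)=0$.

Let $X\subset\mathbb C^n\times(\mathbb C^*)^d$ and $Z\subset(\mathbb C^*)^d$ be the Zariski closures of the curves $(x(t),u(t))$ and $u(t)$. Both are irreducible, since analytic functions on an interval form an integral domain. The projection $X\to Z$ is dominant. The identities $M(u)x=0$ and $C_\alpha(x)=C_\alpha^0$ hold on $X$.

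The function field of $X$ contains $S_l(x(t))$ and $e^{S_l(x(t))}$, so Ax's theorem gives $\dim X\ge d+1$. If $d=0$, the same bound holds because $x(t)$ is not constant.

*Step 2: A direction at infinity.* The smooth points of $Z$ at which the rank of $M|_Z$ is maximal form a non-empty Zariski open set. The curve $u(t)$ is Zariski dense in $Z$, so it meets this set at some $u_0=u(t_0)$. Let $x_0:=x(t_0)$ and

$$\Lambda:=\{b\in\mathbb C^d:(u_{0,l}b_l)_l\in T_{u_0}Z\},$$

$$\Sigma:=\{x\in\mathbb C^n:(x,u_0)\in X,\ S(x)-S(x_0)\in\Lambda\}.$$

The fiber of $X$ over $u_0$ has dimension at least $d+1-\dim Z$ at $x_0$. The subspace $\Lambda$ has codimension $d-\dim Z$. Hence $\Sigma$ has dimension at least one and is unbounded.

Choose $x^{(m)}\in\Sigma$ with $|x^{(m)}|\to\infty$ and $x^{(m)}/|x^{(m)}|\to\xi$. Then $|\xi|=1$, and by homogeneity

$$M(u_0)\xi=0,\qquad S(\xi)\in\Lambda,\qquad C_\alpha(\xi)=0.$$

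The first relation is the first identity in (11). The third gives $Q_\alpha(\xi)=n_\alpha\cdot S(\xi)$.

*Step 3: The second identity.* Since $u_0$ is a smooth point and $S(\xi)\in\Lambda$, there is a holomorphic curve $\tilde u(\tau)$ in $Z$ with $\tilde u(0)=u_0$ and $\tilde u_l'(0)=u_{0,l}S_l(\xi)$. The matrix $\tilde M(\tau):=M(\tilde u(\tau))$ has constant rank near $\tau=0$, and

$$\tilde M'(0)=\sum_\alpha\gamma_\alpha e^{Q_\alpha(x_0)}\,Q_\alpha(\xi)\,\nabla^2Q_\alpha.$$

As $M(u_0)$ is real, its kernel also contains $\bar\xi$. By constancy of the rank, there is a holomorphic $\psi(\tau)$ with $\tilde M(\tau)\psi(\tau)=0$ and $\psi(0)=\bar\xi$. Differentiate this relation at $0$ and multiply on the left by $\bar\xi^{\top}$. By symmetry $\bar\xi^{\top}M(u_0)=0$, so $\bar\xi^{\top}\tilde M'(0)\bar\xi=0$. Since $\bar\xi^{\top}(\nabla^2Q_\alpha)\bar\xi=2\overline{Q_\alpha(\xi)}$, this is the second identity in (11). ∎

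***Proof of Proposition 4.*** The equilibria in question correspond to critical points of

$$F(y,z)=\sum_ip_ie^{-y_i^2/2}+\sum_jp'_je^{-z_j^2/2}-c\sum_{i,j}p_ip'_je^{-q(y_i,z_j)/2}.$$

By (8), these lie in $[-R,R]^{n_1+n_2}$. Suppose that there are infinitely many. Lemma 9 gives a real point $x_0=(y,z)$ and a complex vector $\xi=(\eta,\zeta)\ne0$ satisfying (11). Set

$$a_i:=p_ie^{-y_i^2/2},\qquad b_j:=p'_je^{-z_j^2/2},\qquad B_{ij}:=c\,p_ip'_je^{-q(y_i,z_j)/2}.$$

Since $q(y_i,z_j)\ge\max\{y_i^2,z_j^2\}$,

$$\sum_jB_{ij}\le c\,a_i,\qquad\sum_iB_{ij}\le c\,b_j.\tag{12}$$

With $A:=\sum_ia_i|\eta_i|^4+\sum_jb_j|\zeta_j|^4>0$, the identities (11) read

$$a_i\eta_i=\sum_jB_{ij}\frac{\eta_i-r\zeta_j}{1-r^2},\qquad b_j\zeta_j=\sum_iB_{ij}\frac{\zeta_j-r\eta_i}{1-r^2},\qquad A=\sum_{i,j}B_{ij}|q(\eta_i,\zeta_j)|^2.$$

Multiply the first two by $\eta_i\bar\eta_i^{\,2}$ and $\zeta_j\bar\zeta_j^{\,2}$, respectively, then sum and take real parts. This gives $A=\sum_{i,j}B_{ij}\Theta(\eta_i,\zeta_j)$, where for scalars $\eta,\zeta\in\mathbb C$

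$$\Theta(\eta,\zeta):=\operatorname{Re}\frac{(\eta^2-r\eta\zeta)\bar\eta^2+(\zeta^2-r\eta\zeta)\bar\zeta^2}{1-r^2}.$$

We claim that

$$2\Theta(\eta,\zeta)\le|q(\eta,\zeta)|^2+\Big(1+\frac{r^2}4\Big)\big(|\eta|^2+|\zeta|^2\big)^2.\tag{13}$$

To prove this, let

$$\alpha:=\frac{(\eta+\zeta)^2}{2(1+r)},\qquad\beta:=\frac{(\eta-\zeta)^2}{2(1-r)},\qquad\Delta:=|\alpha|-|\beta|,\qquad m:=|\eta|^2+|\zeta|^2.$$

Then $q=\alpha+\beta$, $\ \eta^2+\zeta^2=q+r(\alpha-\beta)$, $\ |\eta^2-\zeta^2|^2=4(1-r^2)|\alpha||\beta|$, and $m=|\alpha|+|\beta|+r\Delta$. Therefore

$$\begin{aligned}2\Theta&=\operatorname{Re}\Big(q\,\overline{(\eta^2+\zeta^2)}\Big)+\frac{|\eta^2-\zeta^2|^2}{1-r^2}\\&=|q|^2+r\big(|\alpha|^2-|\beta|^2\big)+4|\alpha||\beta|\\&=|q|^2+m^2-rm\Delta-\Delta^2.\end{aligned}$$

Since $-rm\Delta-\Delta^2\le r^2m^2/4$, the claim follows.

By (12), $\sum_{i,j}B_{ij}(|\eta_i|^2+|\zeta_j|^2)^2\le2cA$. Summing (13) with the weights $B_{ij}$ thus gives

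$$2A\le A+2c\Big(1+\frac{r^2}4\Big)A=A+\frac{1+r^2/4}{\sqrt{1+r}}\,A.\tag{14}$$

But $(1+r^2/4)^2<1+r$ for $0<r<1$, which contradicts $A>0$. ∎

***Proof of Theorem 5.*** We show that a non-convergent solution would have infinitely many limit points with the same weights.

Let $\Omega$ be the set of limit points of $\mu(t)$ as $t\to\infty$. It is non-empty by (C), and forward invariant by continuous dependence. The energy is monotone along the solution, hence constant on $\Omega$. By (10), $\Omega$ consists of equilibria. By Lemma 3(1), we can choose $\bar\mu\in\Omega$ for which the total number of atoms of the two parties is maximal.

For each atom $a$ of $\bar\mu_i$, choose a smooth, compactly supported $\chi_{i,a}:\mathbb R\to[0,1]$ that equals $1$ near $a$. The velocity $\bar v_i$ at $\bar\mu$ has finitely many zeros. We can therefore require that the support of $\chi_{i,a}$ contain no zero of $\bar v_i$ other than $a$, and that the supports be disjoint for fixed $i$.

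Let $K_{i,a}$ be the closure of $\{0<\chi_{i,a}<1\}$. By (9), there are $b,\varepsilon_0>0$ such that every state within distance $\varepsilon_0$ of $\bar\mu$ satisfies

$$|v_i|\ge b\quad\text{on each }K_{i,a}.\tag{15}$$

The derivative $\chi_{i,a}'$ vanishes outside $K_{i,a}$. Hence, whenever $W(\mu(t),\bar\mu)\le\varepsilon_0$,

$$\Big|\frac{\mathrm d}{\mathrm dt}\int\chi_{i,a}\,\mathrm d\mu_i(t)\Big|=\Big|\int\chi_{i,a}'v_i\,\mathrm d\mu_i(t)\Big|\le\frac{\|\chi_{i,a}'\|_\infty}b\,\mathcal D(\mu(t)).\tag{16}$$

Suppose that $\varepsilon_1:=\limsup_{t\to\infty}W(\mu(t),\bar\mu)>0$, and fix $0<\varepsilon<\min\{\varepsilon_0,\varepsilon_1\}$. Take $t_n\to\infty$ with $\mu(t_n)\to\bar\mu$. For large $n$, let $t_n'$ be the first time after $t_n$ at which $W(\mu(t),\bar\mu)=\varepsilon$. By (C), along a subsequence $\mu(t_n')\to\nu^\varepsilon\in\Omega$, and $W(\nu^\varepsilon,\bar\mu)=\varepsilon$.

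Integrate (16) over $[t_n,t_n']$. Since $\int_{t_n}^\infty\mathcal D\,\mathrm dt\to0$, we obtain

$$\int\chi_{i,a}\,\mathrm d\nu_i^\varepsilon=\bar\mu_i(\{a\}).$$

By (15), the equilibrium $\nu^\varepsilon$ has $\nu_i^\varepsilon(K_{i,a})=0$. So $\nu_i^\varepsilon$ gives mass exactly $\bar\mu_i(\{a\})>0$ to the set $\{\chi_{i,a}=1\}$. By the maximality of $\bar\mu$, each of these sets contains exactly one atom of $\nu_i^\varepsilon$. Thus $\nu^\varepsilon$ has the same weights as $\bar\mu$.

Different values of $\varepsilon$ give different equilibria, contradicting Proposition 4. Hence $\mu(t)\to\bar\mu$. ∎

The remaining proofs need the zeros of the velocity against a homogeneous opponent. Define

$$h(w):=\frac{R^2cw}{e^{w^2/2}-c}-w,\qquad H:=\max_{w\ge0}h(w),\qquad J:=\frac{y^*}{\sqrt{1-r^2}}=\frac{\sqrt{2\ln\lambda}}{1+r},$$

where $J$ is defined for $\lambda>1$. Equation (5) reads $H=J$.

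**Lemma 10** (Homogeneous opponent).

1. *Let $z<0$. Then $v_{\delta_z}$ has exactly one zero $y_+(z)$ with $w\ge0$, and it is simple. It has a zero with $w<0$ if and only if $H\ge|z|/\sqrt{1-r^2}$. If this inequality is strict, $v_{\delta_z}$ is negative at some $y<0$.*
2. *There is $\sigma_s\in(0,\sigma_h)$ such that, for $\sigma/\sigma_0<\sigma_c$, the difference $H-J$ has the sign of $\sigma_s-\sigma/\sigma_0$.*

***Proof.*** *Item 1.* By (7),

$$v_{\delta_z}(y)=\frac{e^{-y^2/2}(1-ce^{-w^2/2})}R\left(h(w)+\frac{|z|}{\sqrt{1-r^2}}\right).$$

On $(0,\infty)$, the function $h(w)/w$ decreases strictly to $-1$. So $h'<0$ wherever $w>0$ and $h<0$. Hence $h$ takes each negative value exactly once on $[0,\infty)$, with non-zero derivative. The other claims follow because $h$ is odd and because $w<0$ implies $y<z/r<0$.

*Item 2.* We have $H>0$ exactly when $R^2c>1-c$, that is, when $\kappa>1$. Thus $H=0<J$ for $\sigma_h\le\sigma/\sigma_0<\sigma_c$.

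Now consider the range $\kappa\ge1$. There $r>3/4$, so $\lambda>7/4>\sqrt e$. Since $\lambda$ increases with $r$, the ratio $J/\lambda$ decreases strictly, and it tends to $0$ as $r\to1$. On the other hand,

$$\frac H\lambda=\max_{w\ge0}\,w\left(\frac{r^2}{(1+r)(e^{w^2/2}-c)}-\frac1\lambda\right).$$

Since $\mathrm dc/\mathrm dr=-c/(2(1+r))$ and $c<1/2$, the logarithmic derivative in $r$ of the first fraction is at least $\frac2r-\frac3{2(1+r)}>0$. So the continuous function $H/\lambda$ is non-decreasing. It vanishes at $\kappa=1$ and is positive afterwards. It therefore crosses $J/\lambda$ exactly once. ∎

At $r=0.86$ we have $h(w)\le w\big(1.05/(0.63+w^2/2)-1\big)\le2/3$ for $w\ge0$, while $J>0.74$. Hence $\sigma_s<0.41$, as used in Section IV.

***Proof of Theorem 6.*** *Lyapunov stability.* By (8) with $\nu$ a delta distribution, $P$ attains its maximum over $\mathbb R^2$, necessarily at a critical point. If $\lambda\le1$, the only maximizer is $(0,0)$. If $\lambda>1$, the Hessian at the origin has the eigenvalue $\lambda-1>0$, so the maximizers are $\pm(y^*,-y^*)$. The support of $\mu_1\otimes\mu_2$ is a product set. Hence the maximizers of $\mathcal E$ are exactly the consensus in the first case and the two polarized equilibria in the second.

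Suppose that a maximizer $\mu^*$ is not Lyapunov stable. Then, for every sufficiently small $\varepsilon>0$, there are solutions with $\mu^n(0)\to\mu^*$ and times $t_n$ with $W(\mu^n(t_n),\mu^*)=\varepsilon$. By (C) and (10), a subsequence of $\mu^n(t_n)$ converges to a maximizer at distance $\varepsilon$ from $\mu^*$. This is impossible for small $\varepsilon$.

*Item 1.* By Lemma 3, the consensus is the only equilibrium. Theorem 5 shows that it attracts every solution.

*Item 2.* Here $H<J$. By Lemma 10 and symmetry, each of $v_{\delta_{\pm y^*}}$ has exactly one zero, which is simple. By (8) and (9), $v_\nu$ also has exactly one zero for all $\nu$ close to $\delta_{\pm y^*}$. So every equilibrium near a polarized equilibrium $\mu^*$ is homogeneous, and thus equal to $\mu^*$. By stability and Theorem 5, all solutions starting near $\mu^*$ converge to $\mu^*$.

*Item 3.* Here $H\ge J$. For each $z\in(-y^*,0)$, Lemma 10 gives a second zero $y_-(z)\in[-R,R]$ of $v_{\delta_z}$, with $z-ry_-(z)>0$. By (7) with the variables exchanged,

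$$\partial_zP(y_-(z),z)\ge|z|e^{-z^2/2}.$$

The simple zero $y_+(z)$ is smooth in $z$, and $y_+(-y^*)=y^*$. The function $\phi(z):=P(y_+(z),z)$ has a strict local maximum at $-y^*$, and $\phi'(z)=\partial_zP(y_+(z),z)$. So there are $z_n\downarrow-y^*$ with $\phi'(z_n)<0$ and $\phi'(z_n)\to0$. Define $\varepsilon_n\in(0,1)$ by

$$(1-\varepsilon_n)\phi'(z_n)+\varepsilon_n\,\partial_zP(y_-(z_n),z_n)=0.$$

Then $\varepsilon_n\to0$, and the pairs

$$\big((1-\varepsilon_n)\delta_{y_+(z_n)}+\varepsilon_n\delta_{y_-(z_n)},\ \delta_{z_n}\big)$$

are non-homogeneous equilibria converging to $(\delta_{y^*},\delta_{-y^*})$. Reflection handles the other polarized equilibrium. ∎

***Proof of Theorem 7.*** *Item 1.* The first claim follows from Theorem 5 and Lemma 3. The basins of the polarized equilibria are open by Theorem 6(2) and continuous dependence.

For density, consider pairs of empirical measures with $n$ points each. Their positions follow a smooth flow on $\mathbb R^{2n}$. Its linearization at $0$ has the eigenvalue $\lambda-1>0$, with eigenvector $(1,\dots,1,-1,\dots,-1)$. If a $C^1$ diffeomorphism has a fixed point with an eigenvalue of modulus greater than one, the points whose orbits converge to it form a Lebesgue null set [16]. Applied to the time-one map, this shows that almost every such pair has a polarized limit. As $n$ varies, these pairs are dense in $\mathcal P_2(\mathbb R)^2$.

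*Item 2.* We show that the half-lines are preserved, identify the possible limits, and exclude the consensus.

Let $Y:=Y_1$ and $Z:=-Y_2$, and write $f^\pm$ for positive and negative parts. By (7), $\partial_yP(0,z)\ge0$ for $z\le0$. Hence $\partial_yP(y,z)\ge-C(y^-+z^+)$ for $y\le0$ and some constant $C$. Using also $P(y,z)=P(-z,-y)$, we find that $e(t):=\|Y^-\|_2^2+\|Z^-\|_2^2$ satisfies $\dot e\le4Ce$. Since $e(0)=0$, we have $Y,Z\ge0$ at all times.

Let $\nu\ne\delta_0$ be supported in $(-\infty,0]$. Then $v_\nu(0)>0$, and

$$\frac{e^{y^2/2}v_\nu(y)}y=-1+\kappa\int\Big(1+\frac{r|z|}y\Big)\exp\Big(-\frac{(ry+|z|)^2}{2(1-r^2)}\Big)\mathrm d\nu(z)$$

is strictly decreasing for $y>0$. So if one party's limit is not $\delta_0$, the other party's limit is a delta distribution at a non-zero point. The same then holds for the first party. By Lemma 3(2), the limit is $(\delta_{y^*},\delta_{-y^*})$ or the consensus.

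Suppose that it is the consensus. Choose $\theta\in(0,1)$ with $\theta^2\lambda>1$, and $\varepsilon>0$ with $e^{-q/2}\ge\theta$ on $[-\varepsilon,\varepsilon]^2$. For large $t$, the sets $E_1:=\{Y<\varepsilon\}$ and $E_2:=\{Z<\varepsilon\}$ have measure at least $\theta$. Put $m_1:=\int_{E_1}Y$ and $m_2:=\int_{E_2}Z$. The term $\kappa(y-rz)e^{-q/2}$ in (7) is non-negative for $y\ge0\ge z$, so

$$\int_{E_1}\dot Y\ge-m_1+\kappa\theta^2(m_1+rm_2),$$

and symmetrically for $Z$. The Lipschitz function

$$\Phi(t):=\int_0^1\big(\min\{Y,\varepsilon\}+\min\{Z,\varepsilon\}\big)\,\mathrm dm$$

therefore satisfies $\dot\Phi\ge(\theta^2\lambda-1)(m_1+m_2)\ge0$ for almost all large $t$. Also $\Phi(t)>0$, since the Lipschitz system for $(Y_1,Y_2)$ cannot reach its rest point $0$ in finite time. This contradicts $\Phi(t)\to0$. ∎

***Proof of Theorem 8.*** By Theorem 5, it suffices to exclude a homogeneous limit.

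*Item 1.* We first show that, if $\kappa>1$, no non-homogeneous initial pair leads to the consensus. Suppose that one does, and say that $\mu_{1,0}$ is not a delta distribution. Choose $a<b$ with $\mu_{1,0}((-\infty,a])>0$ and $\mu_{1,0}([b,\infty))>0$. Since $T_1(t)$ is increasing and $\mu_1(t)\to\delta_0$, both $T_1(t)(a)$ and $T_1(t)(b)$ tend to $0$.

However, $v_{\delta_0}'(0)=\kappa-1>0$. By (9), $v_1(t,\cdot)$ is increasing on a fixed neighborhood of $0$ for large $t$. The positive gap $T_1(t)(b)-T_1(t)(a)$ is then eventually increasing, a contradiction.

By uniqueness, both symmetries in the statement are preserved by the flow. Neither polarized equilibrium has either of them, which proves the item.

*Item 2.* Here $r>0.85$, so $\kappa>1.32>e^{1/4}$. Put $\ell:=2\ln\kappa$ and $a:=\sqrt\ell/R$. By (7), $\partial_yP(\pm a,0)=0$, and the two values $\partial_zP(\pm a,0)$ are opposite. At both points the second derivatives are

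$$P_{yy}=-\ell e^{-a^2/2},\qquad P_{yz}=\Big(\frac\ell r-r\Big)e^{-a^2/2},\qquad P_{zz}=-1+(1-\ell)e^{-a^2/2}<P_{yy}.$$

We have

$$\frac{r^2}{1+r}<\frac12<\ell<\kappa<\frac{r^2}{1-r},$$

which gives $|\ell/r-r|<\ell$. Thus $\gamma:=-P_{yy}-|P_{yz}|>0$.

For $0<\varepsilon<\min\{a,1/2\}$, let $I_+,I_-,I_0$ be the open intervals of radius $\varepsilon$ around $a,-a,0$. Define

$$\mathcal U:=\Big\{\mu:\ \mu_1(I_+)>\tfrac12-\varepsilon^2,\ \ \mu_1(I_-)>\tfrac12-\varepsilon^2,\ \ \mu_2(I_0)>1-\varepsilon^2\Big\}.$$

This set is non-empty and open. For $\iota\in\{-1,1\}$, Taylor's formula gives, uniformly over $\mu\in\mathcal U$,

$$\iota\,v_1(\pm a+\iota\varepsilon)\le-\gamma\varepsilon+O(\varepsilon^2),\qquad\iota\,v_2(\iota\varepsilon)\le-\gamma\varepsilon+O(\varepsilon^2).$$

Here we used that the mass outside the intervals and the difference $\mu_1(I_+)-\mu_1(I_-)$ are $O(\varepsilon^2)$.

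Fix $\varepsilon$ so small that both bounds are negative. By (9), they also hold on the closure of $\mathcal U$. Consider a solution starting in $\mathcal U$. Up to and including its first exit time, the velocities point strictly into the intervals, so the three masses defining $\mathcal U$ do not decrease. Hence there is no exit time. The limit of party 1 therefore gives mass at least $\frac12-\varepsilon^2$ to each of the disjoint intervals $\bar I_+$ and $\bar I_-$.

*Item 3.* Say that $\mu_{1,0}$ is the distribution with unbounded support. The proof of item 1 excludes the consensus. Suppose that the limit is $(\delta_{y^*},\delta_{-y^*})$. Since $H>J$, Lemma 10 gives $\bar y<0$ with $v_{\delta_{-y^*}}(\bar y)<0$. By (9), $v_1(t,\bar y)<0$ for large $t$, so $\mu_1(t)((-\infty,\bar y])$ is eventually non-decreasing. This mass is positive, because $T_1(t)$ is an increasing homeomorphism of $\mathbb R$. This contradicts $\mu_1(t)\to\delta_{y^*}$. Reflection excludes the other polarized equilibrium. ∎

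### B. Additional Result: Unequal Tolerances

The point model of [2] allows each party its own tolerance $\sigma_i$ in $s_i$. Global convergence extends to this setting.

**Theorem 11** (Unequal tolerances). *Lemma 2, Proposition 4, and Theorem 5 hold for arbitrary $\sigma_1,\sigma_2>0$, with $N$ depending on $\sigma_1/\sigma_0$ and $\sigma_2/\sigma_0$.*

***Proof.*** Measure the positions of party $i$ in units of $\sqrt{\sigma_i^2+\sigma_0^2}$. For $\{i,j\}=\{1,2\}$, set

$$r_i:=\frac{\sigma_0^2}{\sigma_i^2+\sigma_0^2},\qquad r:=\sqrt{r_1r_2},\qquad c_i:=\frac12\sqrt{\frac{1-r_j}{1-r^2}}<\frac12.$$

Gaussian integration shows that party $i$ moves with velocity $k_iv_i$. Here $k_i>0$ is a constant, and $v_i$ is obtained by integrating (7), with $c$ replaced by $c_i$, against the opponent's distribution. The potential becomes $e^{-y^2/2}/c_1+e^{-z^2/2}/c_2-e^{-q/2}$, and the $i$-th term of $\mathcal D$ acquires the factor $k_i/c_i$.

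The proofs of (8), (9), (C), Lemma 2, and Lemma 3(1) use no property of $c$ other than $0<c<1/2$. The derivation of Theorem 5 from Proposition 4 changes only by a constant in (16).

In the proof of Proposition 4, take $a_i=p_ie^{-y_i^2/2}/c_1$, $b_j=p'_je^{-z_j^2/2}/c_2$, and $B_{ij}=p_ip'_je^{-q(y_i,z_j)/2}$. The two bounds in (12) then hold with $c_1$ and $c_2$, respectively. By the Cauchy–Schwarz inequality,

$$\big(|\eta|^2+|\zeta|^2\big)^2\le(c_1+c_2)\Big(\frac{|\eta|^4}{c_1}+\frac{|\zeta|^4}{c_2}\Big),$$

so the inequality in (14) holds with $c_1+c_2$ in place of $2c$. Finally, concavity of the square root and $r_1+r_2\ge2r$ give

$$c_1+c_2\le\sqrt{\frac{1-(r_1+r_2)/2}{1-r^2}}\le\frac1{\sqrt{1+r}}.$$

The same contradiction follows. ∎
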